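# How many combinations determine the common solutions of equilibrium problems and inclusion problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex combination of $N\ge2$ monotone problems with a common solution may have further solutions. We ask how many combinations with positive weights are needed to cut out exactly the common solution set. For monotone equilibrium problems on a strictly convex set with nonempty interior in $\mathbb R^d$, with bifunctions differentiable in the second variable at interior points, the answer is $\min\{N,d-1\}$ if $d\ge3$, and $2$ if $d=2$. Almost every choice of that many weight vectors works, and in the worst case no choice of fewer does. Without strict convexity or differentiability, no finite number suffices in general. We derive this from a sharp theorem on maximal monotone operators in separable Hilbert spaces. For inclusion problems $0\in A_ix+Bx$ with inverse strongly monotone $A_i$, we characterize the operators $B$ for which one combination always suffices, and show that for all other $B$ no finite number does. This corrects an identity used in the literature.

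**Keywords** Equilibrium problem · Inclusion problems · Combination of problems · Maximal monotone operator · Common solution · Inertial method

**Mathematics Subject Classification** 47H05 · 47J22 · 49J40 · 52A20

## 1 Introduction

In what follows, $H$ is a separable real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, $C\subset H$ is nonempty, closed and convex, and $N\ge2$. We write $N_C$ for the normal cone operator of $C$, and $\operatorname{gra}M$ for the graph of an operator $M$. A mapping $A:H\to H$ is inverse strongly monotone if, for some $\alpha>0$,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
A *weight vector* is an element of
$$\Delta=\Big\{a\in(0,1)^N:\ \sum_{i=1}^Na_i=1\Big\}.$$
"Almost every" refers to Lebesgue measure on $\Delta$ and on its powers.

For a bifunction $F:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli (1994) asks for a point of
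$$\mathrm{EP}(F)=\{x\in C:\ F(x,y)\ge0,\ \forall y\in C\}.$$
Suwannaut and Kangtunyakarn (2013) proposed to replace $N$ such problems by a single combination. For monotone bifunctions with a common solution and $a\in\Delta$, they stated that
$$\mathrm{EP}\Big(\sum_{i=1}^Na_iF_i\Big)=\bigcap_{i=1}^N\mathrm{EP}(F_i).\tag{1.1}$$

Khuangsatung and Kangtunyakarn (2014) did the same for inclusion problems. For a maximal monotone $B$ and inverse strongly monotone $A_i$, again with a common solution, their identity reads
$$\Big(\sum_{i=1}^Na_iA_i+B\Big)^{-1}(0)=\bigcap_{i=1}^N(A_i+B)^{-1}(0).\tag{1.2}$$
Khan et al. (2018) built an inertial forward–backward method on these two identities.

Later, Ha et al. (2020) disproved (1.1) by an example in the plane, and recovered it under a hypothesis of paramonotone type. Theirs is the closest earlier work. It does not examine (1.2), which we show is also false.

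In the example of Ha et al., two suitably chosen combinations do have exactly the right solutions in common. This suggests a question that seems not to have been asked: *if one combination is not enough, how many are?* To state it precisely, let $S\neq\emptyset$ be the common solution set, and let $S(a)\supset S$ be the solution set of the combination with weights $a$. We say that $a^1,\dots,a^k\in\Delta$ *determine* $S$ if
$$S(a^1)\cap\dots\cap S(a^k)=S.\tag{1.3}$$

We show that the answer is governed by the *flats* of a monotone operator, which are the convex sets on which it acts skewly, and by its *kinks*, which are the points inside a flat segment where it is multivalued.

- For operators without kinks, almost every choice of a certain number of weight vectors determines $S$. The number is bounded in terms of the dimension of the flats, independently of $N$ when that dimension is finite (Theorem 3.1).
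- For problems $0\in A_ix+Bx$ with $A_i$ continuous and monotone, we compute the worst-case number for each $B$, except in one case where we show only that it is $1$ or $2$ (Theorem 3.2).
- With inverse strongly monotone $A_i$, the number is $1$ or $\infty$, and we find exactly when (1.2) holds (Theorem 3.3).
- For differentiable monotone equilibrium problems on a strictly convex set with nonempty interior in $\mathbb R^d$, the number is $\min\{N,d-1\}$ for $d\ge3$ and $2$ for $d=2$ (Theorem 4.1).

Lowering the dimension by one with each new combination is a classical device. It is familiar from Kronecker's theorem on algebraic sets and from linear algebra; see Trela (2026, Theorem 5.2) for a recent use with kernels of matrices. Used alone, it would give $d$ in place of $d-1$. The sharp value comes from the fact that the solution sets of two combinations cannot cross when they have the largest possible dimension.

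## 2 Preliminaries

**Definition 2.1** A set $G\subset H\times H$ is *neutral* if $\langle u-v,x-y\rangle=0$ for all $(x,u),(y,v)\in G$. Let $M$ be maximal monotone.

(i) A *flat* of $M$ is a nonempty convex set that is the projection, on the first factor, of a neutral subset of $\operatorname{gra}M$. We write $m(M)$ for the supremum of the dimensions of the flats.

(ii) A *kink* of $M$ is a point $z$ such that $Mz$ has more than one element and $z\in(x,y)$ for some flat segment $[x,y]$ with $x\ne y$.

(iii) $M$ is *paramonotone* if $v\in Mx$ for every neutral pair $\{(x,u),(y,v)\}\subset\operatorname{gra}M$.

Nonempty convex subsets of flats are flats. Single-valued operators have no kinks. If $C$ has nonempty interior, then $m(N_C)=d$, and $N_C$ has no kinks exactly when $C$ is *strictly convex*, that is, when its boundary contains no segment. The case $C=H$ is included.

The next lemma is known in essence. It underlies the convexity of the primal–dual solution set in Eckstein and Svaiter (2008) and Bauschke et al. (2012).

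**Lemma 2.1** *Let $M$ be maximal monotone and let $G\subset\operatorname{gra}M$ be neutral. Then $\operatorname{conv}G$ is a neutral subset of $\operatorname{gra}M$. If $(x,u)=\sum_jt_j(x_j,u_j)$ is a convex combination of points of $G$, then*
$$\langle u-v,x-y\rangle=\sum_jt_j\langle u_j-v,x_j-y\rangle,\quad\forall y,v\in H.\tag{2.1}$$

*Proof* The right side of (2.1) exceeds the left by $\frac12\sum_{j,l}t_jt_l\langle u_j-u_l,x_j-x_l\rangle$, which is zero. Taking $(y,v)\in\operatorname{gra}M$ and using maximality gives $u\in Mx$. Applying (2.1) first with $(y,v)\in G$, and then with $(y,v)\in\operatorname{conv}G$, gives neutrality. □

**Lemma 2.2** *Let $M$ be maximal monotone.*

(i) *If $\{(x,u),(y,v)\}\subset\operatorname{gra}M$ is neutral and $z\in(x,y)$, then $\langle w-u,y-x\rangle=0$ for all $w\in Mz$.*

(ii) *If $M$ has no kinks, $v\in Mp$ and $z\ne p$, then at most one $w\in Mz$ satisfies $\langle w-v,z-p\rangle=0$.*

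*Proof* (i) The numbers $\langle w-u,y-x\rangle$ and $\langle v-w,y-x\rangle$ are nonnegative and have sum zero.

(ii) If $w$ and $w'$ both qualify, then $\{(p,v),(z,w),(z,w')\}$ is neutral. By Lemma 2.1, $[p,z]$ is a flat, and $M(\frac{p+z}2)$ contains both $\frac{v+w}2$ and $\frac{v+w'}2$. Hence $w=w'$. □

**Lemma 2.3** *Let $B$ be maximal monotone and let $A:H\to H$ be continuous and monotone. Then $A+B$ is maximal monotone, its flats are flats of $B$, and its kinks are kinks of $B$.*

*Proof* Maximality is standard (Bauschke and Combettes 2011). If $G\subset\operatorname{gra}(A+B)$ is neutral, then so is $\{(x,u-Ax):(x,u)\in G\}\subset\operatorname{gra}B$, because two nonnegative numbers with sum zero both vanish. □

Call a continuous affine mapping *skew* if its linear part $L$ satisfies $\langle Lx,x\rangle=0$ for all $x$. A skew mapping and its negative are both monotone.

**Lemma 2.4** *Let $V\subset H$ be a finite-dimensional subspace, and let $L_0:V\to H$ be linear with $\langle L_0x,x\rangle=0$ on $V$. Then $L_0$ has a skew linear extension to $H$.*

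*Proof* With $P$ the orthogonal projection onto $V$, take $L=L_0P-(L_0P)^*(I-P)$. Then $\langle Lx,x\rangle=\langle L_0Px,Px\rangle=0$. □

**Assumption 2.1** The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.5** (Aoyama et al. 2008) *Under Assumption 2.1, the operator given by*
$$M_Fx=\{u\in H:\ F(x,y)\ge\langle u,y-x\rangle,\ \forall y\in C\}\quad(x\in C),$$
*and $M_Fx=\emptyset$ for $x\notin C$, is maximal monotone, and $M_F^{-1}(0)=\mathrm{EP}(F)$.*

**Lemma 2.6** (Alvarez and Attouch 2001) *Let $M$ be maximal monotone with a zero, and let $0\le\theta<1/3$. Every sequence satisfying $x_{n+1}=(I+M)^{-1}(x_n+\theta(x_n-x_{n-1}))$ converges weakly to a zero of $M$.*

We also use two facts about a finite-dimensional convex set $K$, with relative interior $\operatorname{ri}K$. First, a nonempty convex subset of $K\setminus\operatorname{ri}K$ lies in a supporting hyperplane of $K$ within $\operatorname{aff}K$ (Rockafellar 1970, Theorem 11.6). Second, $\overline K$ has at most countably many facets, that is, faces of dimension $\dim K-1$. Indeed, the pyramids over distinct facets with a fixed apex in $\operatorname{ri}K$ have disjoint nonempty interiors in $\operatorname{aff}K$.

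## 3 Main result

For maximal monotone operators $M_1,\dots,M_N$, put
$$S=\bigcap_{i=1}^NM_i^{-1}(0),\qquad S(a)=\Big(\sum_{i=1}^Na_iM_i\Big)^{-1}(0).$$
The set $S$ is closed and convex.

**Theorem 3.1** *Let $M_1,\dots,M_N$ be maximal monotone operators on $H$ without kinks, and assume that $S\ne\emptyset$. Put*
$$\mu=\min\{m(M_1),\dots,m(M_N),\,d-1\},\qquad 
k=\begin{cases}1,&\mu=0,\\2,&\mu=1,\\ \min\{N,\mu\},&\mu\ge2.\end{cases}$$
*Then almost every $(a^1,\dots,a^k)\in\Delta^k$ determines $S$.*

*Proof* Fix $p\in S$. For $a\in\Delta$, let
$$\Gamma(a)=\Big\{(x,u_1,\dots,u_N):\ u_i\in M_ix\text{ for all }i,\ \sum_ia_iu_i=0\Big\},$$
and let $G_i(a)$ be the set of the corresponding pairs $(x,u_i)$. Thus $S(a)$ is the projection of $\Gamma(a)$ on the first factor. The proof has six steps.

**Step 1.** *Each $G_i(a)$ is neutral, and $S(a)$ is a flat of every $M_i$.*

For two points $(x,u_1,\dots,u_N)$ and $(y,v_1,\dots,v_N)$ of $\Gamma(a)$, we have $\sum_ia_i\langle u_i-v_i,x-y\rangle=0$. Every term is nonnegative, so every term vanishes. By Lemma 2.1, $\Gamma(a)$ is convex, and therefore so is $S(a)$. Since $(p,0,\dots,0)\in\Gamma(a)$, we also obtain
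$$\langle u_i,x-p\rangle=0,\quad\forall (x,u_i)\in G_i(a).\tag{3.1}$$

**Step 2.** *A point $x\notin S$ lies in $S(a)$ only for $a$ in a null set. Any $N$ linearly independent weight vectors determine $S$.*

Suppose that $x\notin S$ lies in some $S(a)$. By (3.1) and Lemma 2.2(ii), the vectors $u_i$ with $(x,u_1,\dots,u_N)\in\Gamma(a)$ are unique and do not depend on $a$. They are not all zero, because $x\notin S$. Hence every $a$ with $x\in S(a)$ lies in the proper linear subspace $\{a\in\mathbb R^N:\sum_ia_iu_i=0\}$. This gives both claims.

The theorem follows when $k=N$. From now on we may assume that $\mu<\infty$.

**Step 3.** *A generic combination lowers the dimension.*

For a convex set $D\supset S$, put $\delta(D)=\dim D$ if $D\ne S$, and $\delta(S)=0$. Since $S\neq\emptyset$, we have $\delta(D)=0$ only for $D=S$. We claim that, if $\delta(D)<\infty$, then
$$\delta(D\cap S(a))\le\max\{\delta(D)-1,0\}\quad\text{for almost every }a.\tag{3.2}$$

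We may assume that $D\ne S$. Let $Y$ be a countable dense subset of $D\setminus S$. By Step 2, $S(a)\cap Y=\emptyset$ for almost every $a$. Take such an $a$, and suppose that $E=D\cap S(a)$ has the same dimension as $D$. Then $(\operatorname{ri}E)\setminus S$ is open in $\operatorname{aff}D$, is contained in $D\setminus S$, and misses $Y$. So it is empty. As $S$ is closed, $E=S$. This proves (3.2).

Step 1, together with (3.2) for $D=H$ when $d<\infty$, now gives
$$\delta(S(a))\le\mu\quad\text{for almost every }a.\tag{3.3}$$

We shall apply Fubini's theorem to the functions $\delta(S(a^1)\cap\dots\cap S(a^j))$, so we check that they are measurable. The set of pairs $(a,\gamma)$ with $\gamma\in\Gamma(a)$ is closed in the Polish space $\Delta\times H^{N+1}$. For $l\geq1$, the condition $\delta\ge l$ says that the intersection contains a point outside $S$ and contains $l+1$ affinely independent points. It therefore defines a projection of a Borel set. Such a projection is analytic, and hence Lebesgue measurable (Kechris 1995).

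**Step 4.** *Let $\dim S(a)=\dim S(b)=\mu\ge1$. If $S(b)$ meets $\operatorname{ri}S(a)$, then $\operatorname{aff}S(a)=\operatorname{aff}S(b)$.*

Let $z\in S(b)\cap\operatorname{ri}S(a)$. Since $S(a)$ is a flat and there are no kinks, each $M_iz$ is a singleton $\{w_i\}$. Hence $(z,w_i)\in G_i(a)\cap G_i(b)$.

Take $(x,u)\in G_i(a)$ and $(y,v)\in G_i(b)$. There are $(x',u')\in G_i(a)$ and $t\in(0,1)$ with $z=tx+(1-t)x'$. By Lemma 2.1, $tu+(1-t)u'=w_i$. By the neutrality of $G_i(b)$ and (2.1),
$$0=\langle w_i-v,z-y\rangle=t\langle u-v,x-y\rangle+(1-t)\langle u'-v,x'-y\rangle.$$
Both terms on the right are nonnegative, so $\langle u-v,x-y\rangle=0$. Thus
$$G_i(a)\cup G_i(b)\ \text{ is neutral for every }i.\tag{3.4}$$

Suppose now that some $x\in S(a)$ lies outside $\operatorname{aff}S(b)$. The set $K=\operatorname{conv}(S(b)\cup\{x\})$ has dimension $\mu+1$. By (3.4) and Lemma 2.1, it is a flat of every $M_i$.

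Choose $(x,u_1,\dots,u_N)\in\Gamma(a)$ and put $w=\sum_ib_iu_i$. Then $w\neq0$, because $x\notin S(b)$. For $(y,v_1,\dots,v_N)\in\Gamma(b)$, (3.4) gives
$$\langle w,x-y\rangle=\sum_ib_i\langle u_i-v_i,x-y\rangle=0.$$
So $K$ lies in the hyperplane $x+w^\perp$. Hence $\mu+1\le d-1$, and also $\mu+1\le m(M_i)$ for all $i$. This contradicts the definition of $\mu$. Therefore $S(a)\subset\operatorname{aff}S(b)$, and the two affine hulls agree because their dimensions do.

**Step 5.** *If $\mu\ge2$, then $\delta(S(a)\cap S(b))\le\mu-2$ for almost every $(a,b)$.*

By (3.2) and Fubini's theorem, the inequality holds for almost every pair with $\delta(S(a))\le\mu-1$. By symmetry, it holds for almost every pair with $\delta(S(b))\le\mu-1$. In view of (3.3), it remains to treat the pairs with $\delta(S(a))=\delta(S(b))=\mu$.

Fix $a$ with $\delta(S(a))=\mu$. Let $\mathcal V$ consist of $V_0=\operatorname{aff}S(a)$ and of those affine hulls of facets of $\overline{S(a)}$ that contain $S$. This family is countable. Hence, for almost every $b$,
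$$\delta(V\cap S(b))\le\dim V-1,\quad\forall V\in\mathcal V.\tag{3.5}$$
Take such a $b$ with $\delta(S(b))=\mu$. Put $E=S(a)\cap S(b)$, and suppose that $\delta(E)\ge\mu-1$.

If $E$ meets $\operatorname{ri}S(a)$, then $S(b)\subset V_0$ by Step 4. This contradicts (3.5) for $V=V_0$.

Otherwise, $E$ lies in a supporting hyperplane $V$ of $S(a)$ within $V_0$. Since $\dim E\ge\mu-1$ and $E\supset S$, this $V$ belongs to $\mathcal V$. But then $\delta(V\cap S(b))\ge\delta(E)\ge\dim V$, again contradicting (3.5). The claim follows from Fubini's theorem.

**Step 6.** *Conclusion.*

For $\mu=0$, use (3.3). For $\mu=1$, use (3.3) and then (3.2). For $\mu\ge2$, start from Step 5 and apply (3.2) repeatedly, with Fubini's theorem. For $2\le j\le\mu$, this gives
$$\delta\big(S(a^1)\cap\dots\cap S(a^j)\big)\le\mu-j\quad\text{for almost every }(a^1,\dots,a^j).$$
The case $j=\mu$ is (1.3). □

We turn to inclusion problems. Fix a maximal monotone $B$. Call $(A_1,\dots,A_N)$ *admissible* if each $A_i:H\to H$ is continuous and monotone and the operators $M_i=A_i+B$ have a common zero. Since $B$ has convex values, $S(a)=(\sum_ia_iA_i+B)^{-1}(0)$.

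Let $\kappa(B,N)$ be the least $k$ such that, for every admissible family, some $k$ weight vectors determine $S$. Put $\kappa(B,N)=\infty$ if there is no such $k$. The weights may depend on the family.

**Theorem 3.2** *Let $B$ be a maximal monotone operator whose domain lies in no closed hyperplane, and put $\mu=\min\{m(B),d-1\}$.*

(i) *If $B$ has a kink, then $\kappa(B,N)=\infty$. In fact, there is an admissible family of skew mappings for which no finite set of weight vectors determines $S$.*

(ii) *If $B$ has no kinks and $\mu\ge2$, then $\kappa(B,N)=\min\{N,\mu\}$.*

(iii) *If $B$ has no kinks and $\mu\le1$, then $\kappa(B,N)\le2$. It equals $2$ if $m(B)=d=2$. It equals $1$ if $\mu=0$, or if $m(B)=1$ and $B$ is paramonotone.*

*Each of these upper bounds is achieved, for every admissible family, by almost every choice of the weight vectors.*

*Proof* **Step 1.** *The upper bounds.*

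All but one follow from Theorem 3.1 and Lemma 2.3. For the remaining one, let $B$ be paramonotone with $m(B)=1$. Take $p\in S$ and put $v=-A_1p\in Bp$. If $x\in S(a)$, then (3.1) provides $w\in Bx$ with
$$\langle A_1x-A_1p,x-p\rangle+\langle w-v,x-p\rangle=0.$$
Both terms vanish, so $v\in Bx$. Thus every $S(a)$ lies in the flat $D=B^{-1}(v)$, which has dimension at most $1$. By (3.2), $S(a)=S$ for almost every $a$.

**Step 2.** *Proof of* (i).

Let $z=x+t_0(y-x)$ be a kink, where $0<t_0<1$ and $\{(x,u),(y,v)\}\subset\operatorname{gra}B$ is neutral. Put $h=y-x$, $g=v-u$ and $w=u+t_0g\in Bz$. Choose $e\ne0$ with $w+e\in Bz$. Then $\langle g,h\rangle=0$, and $\langle e,h\rangle=0$ by Lemma 2.2(i). So the points $(z+th,\,w+tg+se)$ form a neutral set. By Lemma 2.1,
$$Q=\{(t,s)\in\mathbb R^2:\ w+tg+se\in B(z+th)\}$$
is convex. It contains $(-t_0,0)$, $(1-t_0,0)$ and $(0,1)$. Hence $(0,s_1)\in\operatorname{int}Q$ for $s_1=\frac12$.

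The set $Bz$ contains no line with direction $e$. Otherwise, monotonicity would force $\operatorname{dom}B\subset z+e^\perp$. So the closed interval $\{s:(0,s)\in Q\}$ has a finite endpoint $s_0$, and $(0,s_0)\in Q\setminus\operatorname{int}Q$.

Choose $\tau>0$ with $(-\tau,s_1)\in\operatorname{int}Q$. Let $\ell_1$ be the affine function with $\ell_1(-\tau)=s_1$ and $\ell_1(0)=s_0$, and let $\ell_i\equiv s_1$ for $i\ge2$. By Lemma 2.4, there are skew mappings $A_i$ with
$$A_i(z+th)=-\big(w+tg+\ell_i(t)e\big),\quad\forall t\in\mathbb R.$$
Then $z-\tau h\in S$, so the family is admissible.

For $t>0$ we have $(t,\ell_1(t))\notin Q$. Otherwise $(0,s_0)$ would lie strictly between a point of $Q$ and an interior point of $Q$, and would be interior. Hence $z+th\notin S$ for all $t>0$.

On the other hand, for $a\in\Delta$, the point
$$\Big(0,\sum_ia_i\ell_i(0)\Big)=\big(0,\,a_1s_0+(1-a_1)s_1\big)$$
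is interior to $Q$. Hence $z+th\in S(a)$ for all sufficiently small $t>0$. No finite set of weight vectors can therefore determine $S$.

**Step 3.** *The lower bound in* (ii).

First let $n$ be any integer with $1\le n\le m(B)$. Choose a neutral set of $n+1$ points of $\operatorname{gra}B$ whose first components are affinely independent. Let $p+V$ be the affine hull of these components, where $p$ is their barycenter. Interpolate affinely and apply Lemmas 2.1 and 2.4. Since $B$ has no kinks, we obtain a skew mapping $\beta$ and a neighborhood $U$ of $p$ in $p+V$ such that
$$Bx=\{\beta(x)\},\quad\forall x\in U.\tag{3.6}$$

Now take $n=\min\{N,\mu\}$. Let $e_1,\dots,e_n$ be an orthonormal basis of $V$. As $n\le d-1$, there is a unit vector $e_0\perp V$. Define the skew mappings
$$A_ix=-\beta(x)+\langle x-p,e_i\rangle e_0-\langle x-p,e_0\rangle e_i\quad(i\le n),\qquad A_i=-\beta\quad(i>n).$$
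By (3.6), $S\cap U=\{p\}$, whereas
$$S(a)\cap U=\Big\{x\in U:\ \sum_{i\le n}a_i\langle x-p,e_i\rangle=0\Big\}.$$
Fewer than $n$ homogeneous linear equations on $V$ have a nonzero solution. So fewer than $n$ weight vectors never determine $S$.

**Step 4.** *The lower bound for $m(B)=d=2$.*

On $\mathbb R^2$, let $Rx=(-x_2,x_1)$ and $x^-=(\min\{x_1,0\},\min\{x_2,0\})$, and let $\vartheta$ be the polar angle of $x$. Define $\phi(\vartheta)$ to be $\sin^2\vartheta$, $1$, $\cos^2\vartheta$ and $0$ on the first, second, third and fourth quadrants, respectively. Put
$$Wx=\phi(\vartheta)Rx+x^-,\qquad W0=0.\tag{3.7}$$
The mapping $W$ is continuous, and has a bounded continuous derivative in each open quadrant. There,
$$\langle DW(x)h,h\rangle=\phi'(\vartheta)\frac{\langle Rx,h\rangle^2}{\|x\|^2}+\sum_{j:\,x_j<0}h_j^2.\tag{3.8}$$
This is nonnegative. Indeed, $\phi'\ge0$ outside the third quadrant, while in the third quadrant $\phi'\ge-1$ and the last sum equals $\|h\|^2$. Integrating along segments and using continuity shows that $W$ is monotone.

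Take $\beta$, $p$ and $U$ from (3.6) with $n=2$, and put
$$A_1x=W(x-p)-\beta(x),\qquad A_ix=A_1x-R(x-p)\quad(i\ge2).$$
Since $R$ is injective, $S\cap U=\{p\}$. For any $a\in\Delta$, however, $W-(1-a_1)R$ vanishes on the ray of the first quadrant where $\sin^2\vartheta=1-a_1$. So $S(a)\cap U\ne\{p\}$, and no single weight vector determines $S$. □

**Remark 3.1** The hypothesis on the domain is only a normalization. After a translation, let $L$ be the closed linear span of $\operatorname{dom}B$. Then $Bx=(Bx\cap L)+L^\perp$, and the whole problem can be projected onto $L$.

**Remark 3.2** Theorem 3.2 does not decide between $1$ and $2$ when $m(B)=1$, $d\ge2$, and $B$ has no kinks and is not paramonotone. The value $2$ does occur. The form (3.8) is nonzero at every point of the open quadrants, so $m(W)=1$. For $B=W$, the family $A_1=0$, $A_i=-R$ $(i\ge2)$ needs two weight vectors.

**Remark 3.3** The exceptional null set of weights has to depend on the family. Let $B=0$ on $\mathbb R^2$, and fix fewer than $N$ weight vectors. Choose $c\in\mathbb R^N\setminus\{0\}$ orthogonal to all of them. For $A_i=c_iR$, each of these combinations vanishes identically, although $S=\{0\}$.

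A bounded linear monotone operator $B$ has no kinks, and its flats are the nonempty convex subsets of translates of $\ker(B+B^*)$. This gives the following consequence.

**Corollary 3.1** *Let $d\ge3$, and let $B:H\to H$ be bounded, linear and monotone with $\nu=\dim\ker(B+B^*)\ge2$. Then $\kappa(B,N)=\min\{N,\nu,d-1\}$.*

We now return to the setting of (1.2). Say that $B$ has the *face property* if $Bx\cap By$ is a face of $Bx$ for all $x,y$. Explicitly, whenever $v_1,v_2\in Bx$ and $\lambda v_1+(1-\lambda)v_2\in By$ for some $\lambda\in(0,1)$, both $v_1$ and $v_2$ lie in $By$.

**Theorem 3.3** *Let $B$ be maximal monotone.*

(i) *If $B$ has the face property, then (1.2) holds for every $a\in\Delta$ and every admissible family of inverse strongly monotone mappings.*

(ii) *Otherwise, there is an admissible family of constant mappings for which no finite set of weight vectors determines $S$.*

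*Paramonotone operators and operators without kinks have the face property.*

*Proof* (i) Let $p\in S$ and $x\in S(a)$. Then $-\sum_ia_iA_ix\in Bx$ and $-\sum_ia_iA_ip\in Bp$. If $A_i$ has constant $\alpha_i$, the monotonicity of $B$ gives
$$0\ge\sum_ia_i\langle A_ix-A_ip,x-p\rangle\ge\sum_ia_i\alpha_i\|A_ix-A_ip\|^2.$$
So $A_ix=A_ip$ for all $i$. Thus $\sum_ia_i(-A_ip)$ lies in the face $Bp\cap Bx$ of $Bp$. As the weights are positive, each $-A_ip=-A_ix$ lies in this face. Hence $x\in S$.

(ii) Let $v_1,v_2\in Bx$ and $v=\lambda v_1+(1-\lambda)v_2\in By$, with $0<\lambda<1$. The numbers $\langle v_j-v,x-y\rangle$ are nonnegative and have weighted mean zero, so
$$\langle v_1-v,x-y\rangle=\langle v_2-v,x-y\rangle=0.\tag{3.9}$$
If the face property fails, we can choose these points with $v_1\notin By$. Put $x_t=x+t(y-x)$ and
$$t_0=\max\{t\in[0,1]:v_1\in Bx_t\}<1.$$
Take $A_1\equiv-v_1$ and $A_i\equiv-v$ for $i\ge2$. Then $x\in S$, and $x_t\notin S$ for $t_0<t\le1$.

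By (3.9), the pair $\{(x_{t_0},v_1),(y,v)\}$ is neutral. Lemma 2.1 gives $x_{t(a)}\in S(a)$, where $t(a)=a_1t_0+1-a_1>t_0$. The set $S(a)$ is convex and contains $x$, so it contains $x_t$ for $0\le t\le t(a)$. Hence no finite set of weight vectors determines $S$.

For the last assertion, use (3.9) with $x\ne y$. If $B$ is paramonotone, it gives $v_1,v_2\in By$. If $B$ has no kinks, it gives $v_1=v_2=v$ by Lemma 2.2(ii). □

## 4 Applications

We first answer the question for equilibrium problems. Here $S=\bigcap_i\mathrm{EP}(F_i)$ and $S(a)=\mathrm{EP}(\sum_ia_iF_i)$. Call $F$ *smooth* if $F(x,\cdot)$ is differentiable at $x$ for every $x\in\operatorname{int}C$.

**Theorem 4.1** *Let $C\subset\mathbb R^d$, $2\le d<\infty$, be closed and convex with nonempty interior. Consider families $F_1,\dots,F_N$ that satisfy Assumption 2.1 and have a common solution. Put $k=\min\{N,d-1\}$ if $d\ge3$, and $k=2$ if $d=2$.*

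(i) *Let $C$ be strictly convex. For every smooth family, almost every choice of $k$ weight vectors determines $S$. For some smooth family, no choice of fewer than $k$ does.*

(ii) *If $C$ is not strictly convex, there is a smooth family for which no finite set of weight vectors determines $S$.*

(iii) *If smoothness is not required, a family as in* (ii) *exists for every $C$.*

*Proof* The set $M_{F_i}x$ is the subdifferential at $x$ of $F_i(x,\cdot)$, extended by $+\infty$ outside $C$. The sum rule (Rockafellar 1970, Theorem 23.8) therefore gives
$$M_{\sum_ia_iF_i}=\sum_ia_iM_{F_i}.$$
So $S$ and $S(a)$ are the sets of Section 3 for $M_i=M_{F_i}$.

(i) Every open segment in $C$ lies in $\operatorname{int}C$, where $M_{F_i}$ is single-valued. Hence $M_{F_i}$ has no kinks, and Theorem 3.1 applies with $\mu\le d-1$. For sharpness, apply Theorem 3.2(ii) and (iii) to $B=N_C$, for which $m(B)=d$, and put $F_i(x,y)=\langle A_ix,y-x\rangle$.

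(ii) The midpoint of a boundary segment is a kink of $N_C$. Apply Theorem 3.2(i), with $F_i$ defined as above.

(iii) Take $c\in\operatorname{int}C$ and $e\neq0$, and put $f(x)=|\langle x-c,e\rangle|$. A short segment through $c$ orthogonal to $e$ is a flat of $B=\partial f+N_C$, and $Bc=[-e,e]$. So $c$ is a kink. Apply Theorem 3.2(i), and put $F_i(x,y)=\langle A_ix,y-x\rangle+f(y)-f(x)$. □

Next we obtain an inertial method that uses $k$ resolvents of combinations in each iteration. The weights are drawn once, before the iteration starts.

**Theorem 4.2** *Assume the hypotheses of Theorem 3.1, with $k$ at least as large as there. Suppose that $\sum_ia_iM_i$ is maximal monotone for every $a\in\Delta$, as it is in Theorems 3.2 and 4.1. Draw $a^1,\dots,a^k$ independently and uniformly from $\Delta$. For $r>0$, $0\le\theta<1/3$ and $x_0,x_1\in H$, let*
$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1}),\\[2pt] x_{n+1}=\dfrac1k\displaystyle\sum_{j=1}^k\Big(I+r\sum_{i=1}^Na_i^jM_i\Big)^{-1}y_n.\end{cases}\tag{4.1}$$
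*Then, with probability one, every such sequence $\{x_n\}$ converges weakly to a point of $S$.*

*Proof* The average $T$ of the $k$ resolvents is firmly nonexpansive on $H$. Since the resolvents have a common fixed point, $\mathrm{Fix}(T)=\bigcap_jS(a^j)$. Moreover, $T=(I+M)^{-1}$ for some maximal monotone $M$. These facts can be found in Bauschke and Combettes (2011). By Theorem 3.1, $M^{-1}(0)=\mathrm{Fix}(T)=S$ with probability one. Now apply Lemma 2.6. □

## 5 Examples

Both examples can be computed in closed form. The first shows that (1.2) can fail for every weight vector. Its operator appears, for another purpose, in Bauschke et al. (2012, Example 2.9).

**Example 5.1** On $\mathbb R^2$, let $B=N_{\mathbb R\times[0,\infty)}+R$, where $Rx=(-x_2,x_1)$. Then
$$B(t,0)=\{0\}\times(-\infty,t],$$
while $Bx$ has a nonzero first coordinate when $x_2>0$. The constant mappings $A_1\equiv(0,-1)$ and $A_2\equiv(0,1)$ are inverse strongly monotone, and
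$$S=[1,\infty)\times\{0\},\qquad S(a)=[a_1-a_2,\infty)\times\{0\}.$$
Thus $S(a)\neq S$ for all $a\in\Delta$.

Now run the method of Khan et al. (2018, Theorem 3.1) with these data and equal weights. Take $F_i=0$, let all the nonexpansive mappings be the identity, and let $C$ be the closed disc of radius $2$ about the origin. From $x_0=x_1=0$ the iterates remain at $0$, although the target set is $[1,2]\times\{0\}$. So repairing (1.1) alone does not repair that theorem.

The second example shows that, in the presence of kinks, allowing zero weights need not save a single problem.

**Example 5.2** Let $C=\{x\in\mathbb R^3:x_3\ge0\}$, $e_3=(0,0,1)$ and $N\ge3$. Put
$$n_i=\Big(\cos\frac{2\pi i}N,\ \sin\frac{2\pi i}N,\ 0\Big),\qquad A_ix=(1-\langle n_i,x\rangle)e_3+x_3n_i,$$
and $F_i(x,y)=\langle A_ix,y-x\rangle$. The mappings $A_i$ are skew. For $a$ in the closed simplex $\overline\Delta$,
$$S(a)=\Big\{x:\ x_3=0,\ \Big\langle\sum_ia_in_i,\,x\Big\rangle\le1\Big\},$$
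and $S$ is a regular $N$-gon.

Unless $a$ is the $i$th vertex of $\overline\Delta$, we have $\langle\sum_la_ln_l,n_i\rangle<1$. Then $(1+\varepsilon)n_i\in S(a)\setminus S$ for all small $\varepsilon>0$. Hence a finite subset of $\overline\Delta$ cuts out $S$ only if it contains all $N$ vertices, that is, all the original problems. If the half-space is replaced by a ball about the origin, Theorem 4.1 shows that two random combinations suffice, whatever the value of $N$.

## 6 Conclusion

One combination of monotone problems may have spurious solutions. In the absence of kinks, a few generic combinations remove them, and their number is controlled by the dimension of the flats. For smooth equilibrium problems on a strictly convex set with nonempty interior in $\mathbb R^d$, the exact worst-case number is $\min\{N,d-1\}$ for $d\ge3$ and $2$ in the plane. For inclusion problems with continuous monotone mappings and a normalized domain, a single kink of $B$ makes the worst-case number infinite. With inverse strongly monotone mappings, the face property is exactly the hypothesis that identity (1.2) requires. The one case left undecided is the choice between $1$ and $2$ described in Remark 3.2.
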